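\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Pc}{\mathcal P}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sI}{\mathsf I}
\newcommand{\sS}{\mathsf S}

\begin{document}

\title{Sharp Rates for Graphon Mean-Field Control on Sparse Graphs with Heavy-Tailed Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
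Graphon mean-field control (GMFC) replaces a large cooperative multi-agent system by a continuum of agents. Its known error bounds require bounded, regular interactions, which excludes sparse networks with hubs. In this paper, we determine the worst-case error on graphs of average degree of order $d$ sampled from arbitrary graphons of bounded $L^p$ norm. Below a spectral threshold on the discount factor, the error has order $d^{-1/2}$ for $p\ge3$ and $d^{-(p-1)/(p+1)}$ for $2\le p\le3$. We also find the optimal exponents at and above the threshold. For $1<p<2$ and every discount factor $\gamma$, the error has order $(\ln d)^{-\nu}$, where $\nu=\ln\gamma/\ln(p-1)$. No continuity of the graphon or of the policies is assumed, and the bounds cover both stationary local policies and fully centralized control.
\end{abstract}

\section{Introduction}

Cooperative multi-agent reinforcement learning (MARL) asks $N$ interacting agents to maximize a common reward. The joint state space grows exponentially with $N$, so exact methods are limited to small teams.

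For identical agents with uniform interactions, mean-field control removes the dependence on $N$. \cite{GGWX} bounds the resulting error by $\mathcal O(N^{-1/2})$, and \cite{MAAU} treats finitely many classes of agents. \cite{MP} allows common noise and any discount factor. Its bound is a power of the Wasserstein rate of empirical measures, with an exponent depending on the discount factor.

Nonuniform interactions can be described by graphons \cite{L}. \cite{CK} studies graphon games in discrete time. Hu, Wei, Yan and Zhang \cite{HWYZ} develop graphon mean-field control (GMFC) for the cooperative problem on dense graphs. Their main theorem assumes a Lipschitz graphon and uniformly Lipschitz policy ensembles. It asserts an error $\mathcal O(N^{-1/2})$ when the graphs converge at that rate in cut norm. More recently, \cite{MeP} extends the bounds of \cite{MP} to non-exchangeable agents. It covers centralized controls, common noise and compact state spaces, for coefficients that are Lipschitz in the label and in the label--state--action distribution.

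Many networks are sparse and contain hubs, whose degrees far exceed the average. Their limits are the $L^p$ graphons of \cite{BCCZ}. \cite{FCK1} studies games on such graphs, with approximation results for blockwise Lipschitz kernels and Lipschitz policies. \cite{FCK2} approaches sparse control problems through local weak convergence. For static problems, \cite{FK} proves sampling lemmas for unbounded kernels, and \cite{BK,BW} obtain the optimal sampling error $N^{-1/2}$ for Max-Cut and dense constraint satisfaction. The extension of GMFC to sparse graphs is left open in \cite{HWYZ}. We know of no error bound for it in terms of the degree and the $L^p$ norm.

\paragraph{Our Work}
We prove such a bound for every $p>1$ and every discount factor $\gamma$. Let $d$ be the degree scale, $L_P$ the Lipschitz constant of the transitions, $\lambda$ a bound on the operator norm of the graphon, and $\Lambda=1+L_P\lambda$. The worst-case error has the following order.
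\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\gamma\Lambda<1$ & $\gamma\Lambda=1$ & $\gamma\Lambda>1$\\
\midrule
$p\ge3$ & $d^{-\frac12}$ & $d^{-\frac12}\ln d$ & $d^{-\frac12\frac{\ln(1/\gamma)}{\ln\Lambda}}$\\[3pt]
$2\le p<3$ & $d^{-\frac{p-1}{p+1}}$ & $d^{-\frac{p-1}{p+1}}\ln d$ & $d^{-\frac{p-1}{p+1}\frac{\ln(1/\gamma)}{\ln\Lambda}}$\\[3pt]
$1<p<2$ & \multicolumn{3}{c}{$(\ln d)^{-\ln\gamma/\ln(p-1)}$ for every $\gamma$}\\
\bottomrule
\end{tabular}
\end{center}
Our lower bounds match every entry up to a constant, except when $p=2$ and $\gamma\Lambda\ge1$, where they match the exponent of $d$. The last two rows are the main contribution. The square-root rate requires a third moment, because a controller who knows the edges can steer the hubs individually. Below the second moment there is no polynomial rate at all. The first row yields the theorem of \cite{HWYZ} without its regularity assumptions on the graphon and the policies, and with the correct dependence on $\gamma$.

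The proof cannot go through the cut distance between the graph and the graphon, which may be of order $(\ln N)^{-1/2}$ even for bounded graphons \cite{KV}. We show instead that each realized trajectory is close to a mean-field trajectory. The use of support functions and Rademacher averages for nonsmooth graphons goes back to \cite{Choi}, and our decoupling step follows \cite{RV}. Exponents of the form $\ln(1/\gamma)/\ln\Lambda$ appear in \cite{MP}. The lower bounds use the majority rule for unbalancing lights \cite[Section 2.5]{AS} and the doubly logarithmic distances of power-law graphs \cite{CL}.

\paragraph{Outline}
Section \ref{sec:model} describes the networks, the multi-agent system and GMFC. Section \ref{sec:main} states the upper and lower bounds, and Section \ref{sec:proofs} proves them. Section \ref{sec:example} applies the upper bound to power-law graphs.

\section{Mean-Field MARL on Sparse Graphs}\label{sec:model}

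\subsection{Preliminary: $L^p$ Graphons}

Let $\Ic=[0,1]$. Here a graphon is a symmetric measurable function $W:\Ic^2\to[0,\infty)$. It acts on functions by $Wf(\alpha)=\int W(\alpha,\beta)f(\beta)d\beta$. We write $\|W\|_p$ for its $L^p$ norm, $\|W\|_\op$ for its operator norm on $L^2(\Ic)$, and $\|W\|_\square=\sup_{B,B'}|\int_{B\times B'}W|$ for its cut norm.

\begin{Assumption}[graphon $W$]\label{a:W}
For some $p>1$ and $K>0$, $\|W\|_p\le K$. If $p\ge2$, then $\|W\|_\op\le\lambda$, where $\lambda>0$. The density $\rho\in(0,1]$ satisfies $\rho W\le1$ and $N\rho\ge d\ge2$.
\end{Assumption}

One may always take $\lambda=K$. Our bounds are uniform in $W$, so $W$ may depend on $N$. In particular, a graph with edge probabilities $\min\{1,\rho W_*\}$, for an unbounded $W_*\in L^p$, corresponds to $W=\min\{W_*,1/\rho\}$.

A \emph{network} consists of labels $\alpha_i\in\Ic$ and weights $\xi_{ij}\in[0,1/\rho]$, for $i,j\in[N]$.

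\begin{Assumption}[network]\label{a:net}
The labels are independent, and the average of their laws is uniform on $\Ic$. Given the labels, the pairs $(\xi_{ij},\xi_{ji})$, $i<j$, are independent. The conditional law of each pair depends only on $i,j,\alpha_i,\alpha_j$, and both entries have conditional mean $W(\alpha_i,\alpha_j)$.
\end{Assumption}

The labels may be i.i.d.\ uniform. They may also be \emph{stratified}, meaning that $\alpha_i$ is uniform on $(\frac{i-1}N,\frac iN]$. The main examples of weights are
\begin{align}
\xi_{ij}&=W(\alpha_i,\alpha_j),\tag{C1}\label{C1}\\
\rho\,\xi_{ij}&\sim\mathrm{Bernoulli}\big(\rho W(\alpha_i,\alpha_j)\big).\tag{C2}\label{C2}
\end{align}
Under \eqref{C2} the average degree is about $N\rho\|W\|_1$. The networks of \cite{HWYZ} arise from stratified labels, $\rho=1$, and a step graphon $W_N$ with $N$ equal steps.

\subsection{Cooperative MARL on a Sampled Network}

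The state space $\Sc$ and the action space $\Ac$ are finite. The initial states are i.i.d.\ with law $\mu\in\Pc(\Sc)$ and independent of the network. Given the past and the current actions, the agents move independently according to
\[
s^i_{t+1}\sim P(\cdot\,|\,s^i_t,m^i_t,a^i_t),\qquad m^i_t=\frac1N\sum_{j=1}^N\xi_{ij}\delta_{s^j_t}\in\R_+^\Sc .
\]
For $\gamma\in(0,1)$, the realized reward of the team is
\[
G=\frac1N\sum_{i=1}^N\sum_{t\ge0}\gamma^t\,r(s^i_t,m^i_t,a^i_t).
\]
We consider two settings.
\begin{itemize}
\item In the \emph{stationary setting}, which is that of \cite{HWYZ}, agent $i$ independently draws $a^i_t\sim\pi^i(\cdot|s^i_t)$, where $\pi^i\in\Pi:=\Pc(\Ac)^\Sc$.
\item In the \emph{centralized setting}, a controller chooses the joint action as any randomized function of the whole history. Here $\Pi:=(\Pc(\Ac)^\Sc)^{\mathbb N}$ denotes the time-dependent policies of a single agent.
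\end{itemize}
In both settings the policy may depend on the network. Its value $J_N$ is the conditional expectation of $G$ given the network, and $V_N$ is the supremum of $J_N$ over policies. Thus $V_N$ is a function of the network.

\subsection{Graphon Mean-Field Control}

A \emph{policy ensemble} is any measurable map $\bpi:\Ic\ni\alpha\mapsto\pi^\alpha\in\Pi$. In the stationary setting we put $\pi^\alpha_t=\pi^\alpha$. The state distributions start from $\mu^\alpha_0=\mu$ and follow
\begin{equation}\label{flow}
\mu^\alpha_{t+1}=\sum_{s,a}\mu^\alpha_t(s)\pi^\alpha_t(a|s)\,P\big(\cdot\,|\,s,W\mu_t(\alpha),a\big),\qquad W\mu_t(\alpha)=\int W(\alpha,\beta)\mu_t^\beta d\beta .
\end{equation}
The value of GMFC is $V=V(W)=\sup_{\bpi}J(\bpi)$, where
\begin{equation}\label{value}
J(\bpi)=\sum_{t\ge0}\gamma^t\int\sum_{s,a}\mu^\alpha_t(s)\pi^\alpha_t(a|s)\,r\big(s,W\mu_t(\alpha),a\big)d\alpha .
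\end{equation}
An ensemble is deployed on the network as $\Gamma^N\bpi=(\pi^{\alpha_1},\dots,\pi^{\alpha_N})$. Each agent then observes only her own label and state.

\section{Main Results}\label{sec:main}

\subsection{Approximation}

For $m\in\R^\Sc$ let $\|m\|_*=\max_{B\subset\Sc}|m(B)|$. On probability measures this norm gives the total variation distance. The following conditions are imposed for all $s$, $a$ and $m,m'\in\R_+^\Sc$.

\begin{Assumption}[transition probability $P$]\label{a:P}
$\|P(\cdot|s,m,a)-P(\cdot|s,m',a)\|_*\le L_P\|m-m'\|_*$, with $L_P>0$.
\end{Assumption}

\begin{Assumption}[reward $r$]\label{a:r}
$|r|\le1$ and $|r(s,m,a)-r(s,m',a)|\le L_r\|m-m'\|_*$.
\end{Assumption}

After rescaling $r$, these follow from the corresponding assumptions of \cite{HWYZ}, with the same $L_P$. Define
\[
\eps_d=d^{-\min\{\frac12,\frac{p-1}{p+1}\}},\qquad
\psi(x)=\begin{cases}
\sum_{t\ge0}\gamma^t\min\{1,\Lambda^tx\},\quad \Lambda=1+L_P\lambda, & p\ge2,\\[4pt]
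\big(\ln(e+1/x)\big)^{-\nu},\quad \nu=\dfrac{\ln\gamma}{\ln(p-1)}, & 1<p<2.
\end{cases}
\]
For $p\ge2$ and $x\downarrow0$, $\psi(x)$ has order $x$, $x\ln(1/x)$ or $x^{\ln(1/\gamma)/\ln\Lambda}$, according as $\gamma\Lambda$ is below, equal to or above $1$. Hence $\psi(\eps_d)$ has the order shown in the introduction.

\begin{Theorem}[Approximate Pareto Property on Sparse Graphs]\label{t:upper}
Under Assumptions \ref{a:W}, \ref{a:net}, \ref{a:P} and \ref{a:r}, in either setting,
\[
\E|V_N-V|+\sup_{\bpi}\E\big|J_N(\Gamma^N\bpi)-J(\bpi)\big|\le C\,\psi(\eps_d).
\]
The constant $C$ depends only on $p,K,\lambda,\gamma,L_P,L_r$ and $|\Sc|$. In particular, if $J(\bpi)\ge V-\delta$, then $\E[V_N-J_N(\Gamma^N\bpi)]\le\delta+C\psi(\eps_d)$.
\end{Theorem}

For dense graph sequences this gives the following form of \cite[Theorem 3.7]{HWYZ}.

\begin{Corollary}[Dense Graphs]\label{c:dense}
Let Assumptions \ref{a:P} and \ref{a:r} hold. Let $W\le1$ be any graphon, and let $W_N\le1$ be a step graphon with $N$ equal steps. Generate the network from $W_N$ by \eqref{C1} or \eqref{C2}, with $\rho=1$ and stratified labels. Define $\psi$ using $p=3$ and any $\lambda>0$ that bounds both operator norms, for instance $\lambda=1$. Then the conclusions of Theorem \ref{t:upper} hold for the GMFC problem of $W$, with error $C\psi\big(N^{-1/2}+\|W_N-W\|_\square\big)$.
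\end{Corollary}

\subsection{Sharpness}

\begin{Theorem}[Lower Bounds]\label{t:lower}
Fix $p>1$, $\gamma\in(0,1)$, $L_P>0$, $K>0$ and, if $p\ge2$, $\lambda\in(0,K)$. There are a model $(\Sc,\Ac,\mu,P,r)$ satisfying Assumptions \ref{a:P} and \ref{a:r}, and a constant $c>0$, with the following property. For every sufficiently large $d$, some graphon and network satisfying Assumptions \ref{a:W} and \ref{a:net} have, in both settings,
\[
V=0,\qquad \E V_N\ge c\,\psi(\eps_d).
\]
When $p=2$, the number $\Lambda$ in $\psi$ is to be replaced by an arbitrary fixed $\Lambda'\in(1,\Lambda)$, on which $c$ depends. If $\gamma\Lambda<1$, this does not change the order of the bound.
\end{Theorem}

\begin{Remark}
For $p\ge3$ and $\lambda=1$, the example has $W\equiv1$ and a single action. It meets all hypotheses of \cite[Theorem 3.7]{HWYZ} in the arXiv version. The rate $N^{-1/2}$ stated there therefore needs a restriction on the discount factor.
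\end{Remark}

\section{Proofs of Main Results}\label{sec:proofs}

Constants $C,c>0$ may change from line to line. They never depend on $N$, $\rho$, $d$, $W$ or the policy. We write $\eps=\eps_d$, and the letter $\zeta$ denotes independent uniform signs.

\subsection{Proof of Theorem \ref{t:upper}}

We first bound the fluctuations of the network and of the dynamics (Lemmas \ref{l:net} and \ref{l:dev}). We then construct an approximate mean-field trajectory (Proposition \ref{p:shadow}) and compare it with an exact one (Lemma \ref{l:stab}).

Since $\|W\|_3\le\|W\|_p$ for $p\ge3$, we may assume $p\le3$. Let $q=\min\{p,2\}$, and let $q'\ge2$ be its conjugate exponent. Put $b=\gamma$ if $p<2$, and $b=\max\{\gamma,\Lambda^{-1/2}\}$ if $p\ge2$. Extend $P$ and $r$ to $m\in\R^\Sc$ by replacing $m$ with its coordinatewise positive part. This map is $1$-Lipschitz for $\|\cdot\|_*$, so the assumptions persist.

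Write $\mathbb P_Nf=\frac1N\sum_if(\alpha_i)$. Assumption \ref{a:net} gives
\[
\E\,\mathbb P_Nf=\int f,\qquad \frac1{N^2}\sum_{i\ne j}\E f(\alpha_i,\alpha_j)\le\iint f\quad\text{for } f\ge0.
\]
The \emph{weight} of a label is $w(\alpha)=1+\|W(\alpha,\cdot)\|_q$. We have $\|w\|_p\le1+K$. Because $\rho W\le1$ and $\rho\le1$,
\begin{equation}\label{rows}
\|W(\alpha,\cdot)\|_1\le w(\alpha),\qquad 1+\|W(\alpha,\cdot)\|_2^2\le w(\alpha)/\rho,\qquad \|W\|_2^2\le K/\rho .
\end{equation}
Let $R=d^{1/(p+1)}$, let $H=\{w>R\}$ be the set of hubs, and put $\hat w=w\mathbf 1_{H^c}$. This choice of $R$ balances two errors:
\begin{equation}\label{balance}
\int_Hw\le CR^{1-p}=C\eps,\qquad \Big(\frac1d\int\hat w^3\Big)^{1/2}\le C\Big(\frac{R^{3-p}}d\Big)^{1/2}=C\eps .
\end{equation}

We use three standard inequalities. All suprema to which we apply them reduce to countable ones by continuity.
\begin{itemize}
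\item \emph{Symmetrization.} For independent bounded random functions $X_i$,
$\E\sup_u\sum_i(X_i(u)-\E X_i(u))\le2\,\E\sup_u\sum_i\zeta_iX_i(u)$.
\item \emph{Vector contraction} \cite{Mau}. If $g_i$ is real-valued, $y_i$ is $\ell^2$-valued and $|g_i(u)-g_i(u')|\le\|y_i(u)-y_i(u')\|_{\ell^2}$ for all $u,u'$, then
$\E\sup_u\sum_i\zeta_ig_i(u)\le\sqrt2\,\E\sup_u\sum_{i,k}\zeta_{ik}y_{ik}(u)$.
\item \emph{Efron--Stein} \cite[Theorem 3.1]{BLM}. If $Z$ and $Z_i$ are square-integrable functions of independent variables, and $Z_i$ does not depend on the $i$th variable, then $\operatorname{Var}Z\le\sum_i\E(Z-Z_i)^2$.
\end{itemize}
The first two imply that, for independent bounded vectors $X_i$ and a bounded set $T$ in a separable Hilbert space,
\begin{equation}\label{sym}
\E\sup_{u\in T}\sum_i|\langle u,X_i\rangle|\le\sup_{u\in T}\sum_i\E|\langle u,X_i\rangle|+3\,\E\sup_{u\in T}\Big\langle u,\sum_i\zeta_iX_i\Big\rangle .
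\end{equation}

The operator $W$ is Hilbert--Schmidt. Let $(\lambda_k,\phi_k)$ be its finitely many orthonormal eigenpairs with $|\lambda_k|>d^{-1/2}$, choosing versions with $\phi_k=\lambda_k^{-1}W\phi_k$ everywhere. Set
\[
\Phi(\alpha)=\sum_k\phi_k(\alpha)\phi_k\in L^2(\Ic),\qquad \bar W(\alpha,\beta)=\sum_k\lambda_k\phi_k(\alpha)\phi_k(\beta),\qquad \check W=W-\bar W .
\]
Each row of $\bar W$ is an orthogonal projection of the same row of $W$. Hence
\begin{equation}\label{spec}
\|\check W\|_\op\le d^{-1/2},\qquad \|\check W(\alpha,\cdot)\|_2^2+\sum_k\lambda_k^2\phi_k(\alpha)^2=\|W(\alpha,\cdot)\|_2^2 .
\end{equation}

Lemma \ref{l:net} allows us to replace the network by $\bar W$, for all configurations of states at once.

\begin{Lemma}\label{l:net}
Let $Y_{ij}=\xi_{ij}-\bar W(\alpha_i,\alpha_j)$, $\kappa_0=2+3\sqrt K$, and
\begin{gather*}
\kappa=\sup_{\|\theta\|_2\le1}\frac1N\sum_i|\langle\theta,\Phi(\alpha_i)\rangle|,\qquad
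\Delta_1=\sup_{\|\theta\|_2\le1}\mathbb P_N|\check W\theta|,\\
\Delta_2=\max_{x\in[-1,1]^N}\frac1{N^2}\sum_i\hat w(\alpha_i)\Big|\sum_jY_{ij}x_j\Big| .
\end{gather*}
Then $\Pr(\kappa>\kappa_0)\le Cd^{-1/2}$, $\E\Delta_1\le Cd^{-1/2}$ and $\E\Delta_2\le C\eps$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{l:net}]
By \eqref{spec}, $\|\Phi(\alpha)\|_2^2\le d\,\|W(\alpha,\cdot)\|_2^2$. So \eqref{sym} and \eqref{rows} give
\[
\E\kappa\le1+3\big(d\,\|W\|_2^2/N\big)^{1/2}\le\kappa_0-1 .
\]
Each summand $|\langle\theta,\Phi(\alpha_i)\rangle|/N$ is at most $\sqrt d/(\rho N)\le d^{-1/2}$. Let $\kappa^{(i)}$ be the supremum with the $i$th summand omitted. Then $\kappa-\kappa^{(i)}$ lies between $0$ and the $i$th summand at a maximizer for $\kappa$. Therefore $\sum_i(\kappa-\kappa^{(i)})^2\le d^{-1/2}\kappa$. The Efron--Stein and Chebyshev inequalities give the first claim.

Applying \eqref{sym} to the vectors $\check W(\alpha_i,\cdot)$ gives $\E\Delta_1\le\|\check W\|_\op+3\|W\|_2/\sqrt N\le Cd^{-1/2}$.

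For fixed labels, $\Delta_2$ is a seminorm of the matrix $Y$. By \eqref{rows} and \eqref{spec}, $|Y_{ii}|\le2\sqrt d\,w(\alpha_i)/\rho$. The expected contribution of the diagonal is thus at most
\[
2d^{-1/2}\int\hat w^2\le2d^{-1/2}\Big(\int w\Big)^{1/2}\Big(\int\hat w^3\Big)^{1/2}\le C\eps .
\]
The off-diagonal part of $Y$ is four times the average of its restrictions to $I\times I^c$, over all $I\subset[N]$. It suffices to bound one such restriction. Condition on $(\alpha_j)_{j\notin I}$. The vectors $\hat w(\alpha_i)(Y_{ij})_{j\notin I}/N^2$, $i\in I$, are then independent, and we apply \eqref{sym} with $T=[-1,1]^{I^c}$.

\emph{First term of \eqref{sym}.} Write $Y_{ij}=\check W(\alpha_i,\alpha_j)+(\xi_{ij}-W(\alpha_i,\alpha_j))$. For every $x\in T$, the first part contributes at most
\[
\int\hat w(\alpha)\Big|\frac1N\sum_{j\notin I}\check W(\alpha,\alpha_j)x_j\Big|d\alpha\le\|\hat w\|_2\,\Delta_1 .
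\]
Its expectation is at most $C\eps$, since $\hat w^2\le\hat w^3$. Given all labels, the entries of the second part are independent and centered, with variances at most $W(\alpha_i,\alpha_j)/\rho$. This gives a bound independent of $x$, whose expectation is
\[
\frac1{N^2}\sum_{i\in I}\E\Big[\hat w(\alpha_i)\Big(\sum_{j\notin I}\frac{W(\alpha_i,\alpha_j)}\rho\Big)^{1/2}\Big]\le\Big(\frac1{N\rho}\iint\hat w(\alpha)^2W(\alpha,\beta)\Big)^{1/2}\le C\eps .
\]

\emph{Second term of \eqref{sym}.} Given the labels, the mean of $Y_{ij}^2$ is at most $(W/\rho+\check W^2)(\alpha_i,\alpha_j)$. By Cauchy--Schwarz, the expectation of this term is
\[
\frac3{N^2}\sum_{j\notin I}\E\Big|\sum_{i\in I}\zeta_i\hat w(\alpha_i)Y_{ij}\Big|
\le3\Big(\frac1N\iint\hat w(\alpha)^2\Big(\frac W\rho+\check W^2\Big)\Big)^{1/2}\le3\Big(\frac2d\int\hat w^3\Big)^{1/2}.
\]
This is at most $C\eps$ by \eqref{balance}.
\end{proof}

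Let $\mathcal Z$ be the set of $z=(\theta^0,(\theta_{t,s}),(c_{t,s}))$, indexed by $t\ge0$ and $s\in\Sc$, such that $|\theta^0|\le1$, $\|\theta_{t,s}\|_{q'}\le1$ and $\|c_{t,s}\|_2\le\kappa_0$. Note that $\|\theta_{t,s}\|_2\le1$ as well. Define
\[
D_\alpha(z,z')=|\theta^0-\theta'^0|+\sum_{t,s}b^{t/2}\Big(|W(\theta_{t,s}-\theta'_{t,s})(\alpha)|+|W(c_{t,s}-c'_{t,s})(\alpha)|\Big).
\]
Lemma \ref{l:dev} is a uniform law of large numbers over $\mathcal Z$.

\begin{Lemma}\label{l:dev}
Let $X_i:\mathcal Z\to\R$ be bounded random functions with $X_i(0)=0$ and $|X_i(z)-X_i(z')|\le\hat w(\alpha_i)D_{\alpha_i}(z,z')$. Suppose that the pairs $(\alpha_i,X_i)$ are conditionally independent given a $\sigma$-field $\mathcal G$. Then the nonnegative variable
\[
\sup_{z\in\mathcal Z}\frac1N\sum_i\big(X_i(z)-\E[X_i(z)|\mathcal G]\big)
\]
has expectation at most $C\eps$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{l:dev}]
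By Cauchy--Schwarz, $D_\alpha$ is at most $C$ times the $\ell^2$ distance between the vectors with coordinates $\theta^0$, $b^{t/4}W\theta_{t,s}(\alpha)$ and $b^{t/4}Wc_{t,s}(\alpha)$. Apply symmetrization conditionally on $\mathcal G$, then vector contraction, and maximize each coordinate separately. Since $\sum_{t,s}b^{t/4}<\infty$, the expectation is at most
\[
\frac CN\,\E\Big|\sum_i\zeta_i\hat w(\alpha_i)\Big|+\frac CN\,\E\Big\|\sum_i\zeta_i\hat w(\alpha_i)W(\alpha_i,\cdot)\Big\|_2
\le C\Big(\frac1N\int\hat w(\alpha)^2\big(1+\|W(\alpha,\cdot)\|_2^2\big)d\alpha\Big)^{1/2}.
\]
Now use \eqref{rows} and \eqref{balance}.
\end{proof}

A \emph{field} is a sequence $h$ of measurable maps $h_t:\Ic\to\R^\Sc$. Given an ensemble $\bpi$, define $\tilde\mu_t$ and $J(\bpi;h)$ by \eqref{flow} and \eqref{value}, with $h_t(\alpha)$ in place of $W\mu_t(\alpha)$. The \emph{defect} of the pair $(\bpi,h)$ is
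\[
\chi_t(\alpha)=\|W\tilde\mu_t(\alpha)-h_t(\alpha)\|_* .
\]
We treat three situations together.
\begin{enumerate}
\item[(a)] The agents use $\Gamma^N\bpi^0$ for a fixed ensemble $\bpi^0$. Put $\Pi(\alpha)=\{\pi^{0,\alpha}\}$.
\item[(b)] The agents use any policy of the stationary setting. Put $\Pi(\alpha)=\Pi$.
\item[(c)] The agents use any policy of the centralized setting. Put $\Pi(\alpha)=\Pi$.
\end{enumerate}
In (b) and (c) the policy depends measurably on the network. Call an ensemble \emph{eligible} if $\pi^\alpha\in\Pi(\alpha)$ for all $\alpha$.

\begin{Proposition}\label{p:shadow}
In each situation there is a random variable $Z>0$ with $\E Z\le C\eps$ such that, almost surely on $\{\kappa\le\kappa_0\}$, some field $h$ and some eligible ensemble $\bpi$ satisfy
\[
|G-J(\bpi;h)|+\sum_tb^t\|\chi_t\|_q\le Z .
\]
\end{Proposition}

\begin{proof}[Proof of Proposition \ref{p:shadow}]
\textbf{Step 1: the field.} From the realized trajectory define
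\begin{equation}\label{field}
c_{t,s}=\frac1N\sum_j\mathbf 1_{\{s^j_t=s\}}\Phi(\alpha_j),\qquad h_{t,s}=Wc_{t,s}=\frac1N\sum_j\mathbf 1_{\{s^j_t=s\}}\bar W(\cdot,\alpha_j).
\end{equation}
Then $\|c_{t,s}\|_2\le\kappa\le\kappa_0$. With $h_t=(h_{t,s})_s$, we have for every $t$
\begin{equation}\label{fielderr}
\frac1N\sum_i\hat w(\alpha_i)\|m^i_t-h_t(\alpha_i)\|_*\le|\Sc|\,\Delta_2 .
\end{equation}

\textbf{Step 2: duality.} Consider the Banach space of $x=(x^0,(x_{t,s}))$ with norm $|x^0|+\sum_{t,s}b^t\|x_{t,s}\|_q$. It contains the points
\[
x^N=\big(G,(h_{t,s})\big),\qquad x(\bpi)=\big(J(\bpi;h),(W\tilde\mu_t(\cdot)(s))\big).
\]
Let $\mathcal C$ be the closure of $\{x(\bpi):\bpi\text{ eligible}\}$. We must bound $\operatorname{dist}(x^N,\mathcal C)$.

The set $\mathcal C$ is convex, by the usual Lyapunov argument. Given eligible $\bpi,\bpi'$, let $\bpi^n$ alternate between them on consecutive intervals of length $2^{-n}$. Under the fixed field $h$ each label evolves separately. So the state distributions of $\bpi^n$ converge weakly in $L^2$ to the average of those of $\bpi$ and $\bpi'$, and the rewards converge to the average reward. Since $W$ is compact, dominated convergence in $t$ gives $x(\bpi^n)\to\frac12(x(\bpi)+x(\bpi'))$ in norm.

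By the Hahn--Banach theorem,
\begin{equation}\label{dual}
\operatorname{dist}(x^N,\mathcal C)=\sup_\theta\Big\{\langle\theta,x^N\rangle-\sup_{\bpi\text{ eligible}}\langle\theta,x(\bpi)\rangle\Big\},
\end{equation}
where $\langle\theta,x\rangle=\theta^0x^0+\sum_{t,s}b^t\int\theta_{t,s}x_{t,s}$, and $\theta$ ranges over $|\theta^0|\le1$, $\|\theta_{t,s}\|_{q'}\le1$.

\textbf{Step 3: single-agent problems.} For $\alpha\in\Ic$ and an arbitrary $z=(\theta^0,\theta,c)\in\mathcal Z$, consider one agent with transitions $P(\cdot|s,Wc_t(\alpha),a)$ and payoffs
\[
f_t(s,a;\alpha,z)=\theta^0\gamma^tr(s,Wc_t(\alpha),a)+b^t\,W\theta_{t,s}(\alpha).
\]
Let $v^\pi_t(s;\alpha,z)$ be her expected total payoff from time $t$ and state $s$ under $\pi\in\Pi$. Let $v^*_t$ be the optimal value over time-dependent policies, and put
\[
F(\alpha,z)=\sup_{\pi\in\Pi(\alpha)}\sum_s\mu(s)v^\pi_0(s;\alpha,z).
\]
H\"older's inequality gives $|f_t|\le b^tw(\alpha)$, hence $|v^\pi_t|\le Cb^tw(\alpha)$. Let $\delta_t=\max_s|v^\pi_t(s;\alpha,z)-v^\pi_t(s;\alpha,z')|$. The one-step recursion for $v^\pi_t$ and Assumptions \ref{a:P} and \ref{a:r} give
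\[
\delta_t\le\delta_{t+1}+Cb^{t/2}w(\alpha)D_\alpha(z,z').
\]
Since $\delta_t\to0$, each $g\in\{f_t,v^\pi_t,v^*_t\}$ satisfies
\begin{equation}\label{lip}
|g|\le Cb^tw(\alpha),\qquad |g(z)-g(z')|\le Cb^{t/2}w(\alpha)D_\alpha(z,z').
\end{equation}
So does $F$, with $t=0$. All these functions vanish at $z=0$.

When $c$ is given by \eqref{field}, the symmetry of $W$ yields $\langle\theta,x(\bpi)\rangle=\int\sum_s\mu(s)v_0^{\pi^\alpha}(s;\alpha,z)d\alpha$. The integrand is continuous in $\pi^\alpha$ on the compact metric space $\Pi$. In (b) and (c), a countable dense subset of $\Pi$ therefore provides measurable near-maximizers. In all three situations,
\begin{equation}\label{support}
\sup_{\bpi\text{ eligible}}\langle\theta,x(\bpi)\rangle=\int F(\alpha,z)d\alpha .
\end{equation}

\textbf{Step 4: comparison along the trajectory.} In (a) and (b), let $v^i_t=v^{\pi^i}_t(\cdot\,;\alpha_i,z)$, where $\pi^i$ is the policy of agent $i$. In (c), let $v^i_t=v^*_t(\cdot\,;\alpha_i,z)$. Let $\mathcal F_t$ be generated by the network and the history up to the states at time $t$. In (c), include also the joint action at time $t$. Given $\mathcal F_t$, the functions
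\[
X^i_t(z)=f_t(s^i_t,a^i_t;\alpha_i,z)+v^i_{t+1}(s^i_{t+1})
\]
are independent over $i$. The policy evaluation equation in (a) and (b), and the Bellman inequality in (c), give for all $z\in\mathcal Z$
\begin{equation}\label{bellman}
\E[X^i_t(z)|\mathcal F_t]\le v^i_t(s^i_t)+Cb^tw(\alpha_i)\|m^i_t-Wc_t(\alpha_i)\|_* .
\end{equation}
We apply Lemma \ref{l:dev} to the following functions, each multiplied by $\mathbf 1_{H^c}(\alpha_i)$ and rescaled according to \eqref{lip}.
\begin{itemize}
\item For $X^i_t$, with $\mathcal G=\mathcal F_t$, the supremum deviation $Z_t$ has $\E Z_t\le Cb^{t/2}\eps$.
\item For $v^i_0(s^i_0)$, with $\mathcal G$ generated by the network, the supremum deviation $Z'$ has $\E Z'\le C\eps$.
\item For $F(\alpha_i,\cdot)$, with $\mathcal G$ trivial, the supremum deviation $Z''$ has $\E Z''\le C\eps$.
\end{itemize}
These deviations are uniform in $z$. We may therefore evaluate at any $\theta$ and at the random $c$ of \eqref{field}, although $c$ depends on the whole trajectory.

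Telescoping gives $\sum_tf_t(s^i_t,a^i_t;\alpha_i,z)=v^i_0(s^i_0)+\sum_t(X^i_t(z)-v^i_t(s^i_t))$. Also $\sum_s\mu(s)v^i_0(s)\le F(\alpha_i,z)$. With \eqref{bellman} and \eqref{fielderr} we obtain
\begin{equation}\label{tele}
\frac1N\sum_{i:\alpha_i\notin H}\sum_tf_t(s^i_t,a^i_t;\alpha_i,z)\le\int_{H^c}F(\alpha,z)d\alpha+Z'+Z''+\sum_tZ_t+C\Delta_2 .
\end{equation}
On the other hand, \eqref{field} gives
\[
\langle\theta,x^N\rangle=\frac1N\sum_i\sum_t\Big(\theta^0\gamma^tr(s^i_t,m^i_t,a^i_t)+b^t\,\bar W\theta_{t,s^i_t}(\alpha_i)\Big).
\]
Three changes turn this into the left side of \eqref{tele}. Replacing $\bar W$ by $W$ costs at most $C\Delta_1$. Removing the hubs then costs at most $C\,\mathbb P_N(w\mathbf 1_H)$. Replacing $m^i_t$ by $h_t(\alpha_i)$ for the remaining agents costs at most $C\Delta_2$, by \eqref{fielderr}. Finally, $\int_H|F|\le C\int_Hw$. Thus \eqref{dual} and \eqref{support} give
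\[
\operatorname{dist}(x^N,\mathcal C)\le Z'+Z''+\sum_tZ_t+C\Big(\Delta_1+\Delta_2+\mathbb P_N(w\mathbf 1_H)+\int_Hw\Big).
\]
Let $Z$ be the right side plus $\eps$. Some $x(\bpi)$ lies within distance $Z$ of $x^N$, and $\E Z\le C\eps$ by Lemma \ref{l:net} and \eqref{balance}.
\end{proof}

Lemma \ref{l:stab} measures how the mean-field dynamics amplify a defect. It does not use the condition $\rho W\le1$.

\begin{Lemma}\label{l:stab}
If $\|\chi_t\|_q\le b^{-t}D$ for all $t$, where $D>0$, then $|J(\bpi)-J(\bpi;h)|\le C\psi(D)$. If $p\ge2$ and $W\le1$, it suffices that $\|\chi_t\|_1\le b^{-t}D$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{l:stab}]
Let $e_t(\alpha)=\|\mu^\alpha_t-\tilde\mu^\alpha_t\|_*\le1$. Then $e_0=0$ and $\|W\mu_t-h_t\|_*\le We_t+\chi_t$. Markov kernels contract total variation, so
\begin{equation}\label{rec}
e_{t+1}\le e_t+\min\{1,L_P(We_t+\chi_t)\}.
\end{equation}
The two undiscounted rewards at time $t$ differ by at most
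\begin{equation}\label{rew}
C\min\{1,\|e_t\|_1+\|We_t\|_1+\|\chi_t\|_1\}.
\end{equation}

\textbf{Case 1: $p\ge2$.} Either hypothesis gives $\|\chi_t\|_1+\|W\chi_t\|_2\le Cb^{-t}D$. Applying the positive operator $W$ to \eqref{rec} yields
\[
\|We_{t+1}\|_2\le\Lambda\|We_t\|_2+Cb^{-t}D .
\]
Since $1/b<\Lambda$, we get $\|We_t\|_2\le C\Lambda^tD$. Integrating \eqref{rec} then gives $\|e_t\|_1\le C\Lambda^tD$. So \eqref{rew} is at most $C\min\{1,\Lambda^tD\}$, as required.

\textbf{Case 2: $p<2$.} We may assume $D\le1/4$. Put $\sigma=p-1\in(0,1)$, $p'=p/(p-1)$ and $x_t=\|e_t\|_{p'}\le1$. H\"older's inequality gives $\|We_t\|_p\le Kx_t$. For $f\ge0$ we have $\min\{1,f\}^{p'}\le f^p$, so $\|\min\{1,f\}\|_{p'}\le\|f\|_p^\sigma$. Since $x_t\le x_t^\sigma$, \eqref{rec} implies
\[
x_{t+1}\le C_0(x_t+\gamma^{-t}D)^\sigma .
\]
Choose $C_1$ with $C_1\ge C_0(C_1+1)^\sigma$. As long as $\gamma^t\ge\sqrt D$, induction gives $x_t\le C_1D^{\sigma^t/2}$, and \eqref{rew} is at most $CD^{\sigma^t/2}$. Later times contribute at most $C\sqrt D$ after discounting. With $\ell=\frac12\ln(1/D)$ and $\gamma=\sigma^\nu$,
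\[
\sum_t\gamma^tD^{\sigma^t/2}=\ell^{-\nu}\sum_t(\sigma^t\ell)^\nu e^{-\sigma^t\ell}\le C\ell^{-\nu}.
\]
The last sum is bounded because $y^\nu e^{-y}\le C\min\{y^\nu,y^{-1}\}$ and the points $\sigma^t\ell$ form a geometric sequence. Finally, $\ell^{-\nu}+\sqrt D\le C\psi(D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Rewards are bounded, and $\min\{1,x\}\le C\psi(x)$. By Proposition \ref{p:shadow} and Lemma \ref{l:stab}, almost surely some eligible $\bpi$ satisfies
\[
|G-J(\bpi)|\le Z_*:=C\psi(Z)+C\mathbf 1_{\{\kappa>\kappa_0\}} .
\]
For $p\ge2$, concavity gives $\E\psi(Z)\le C\psi(\eps)$. For $p<2$, Markov's inequality gives $\E\psi(Z)\le\psi(\sqrt\eps)+C\sqrt\eps\le C\psi(\eps)$. With Lemma \ref{l:net}, this shows $\E Z_*\le C\psi(\eps)$.

In situation (a) the only eligible ensemble is $\bpi^0$. Conditioning on the network gives
\[
\E|J_N(\Gamma^N\bpi^0)-J(\bpi^0)|\le C\psi(\eps).
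\]
Since $V_N\ge J_N(\Gamma^N\bpi^0)$, letting $J(\bpi^0)\uparrow V$ gives $\E(V-V_N)^+\le C\psi(\eps)$.

In situations (b) and (c) we get $G\le V+Z_*$, so $\E(J_N-V)^+\le C\psi(\eps)$ for every policy that depends measurably on the network. For fixed $N$, the value of a policy is continuous in $\xi\in[0,1/\rho]^{N\times N}$, uniformly over policies. This follows by truncating the horizon and using Assumptions \ref{a:P} and \ref{a:r}. Hence, for each $\delta>0$, a $\delta$-optimal policy can be chosen constant on each cell of a finite Borel partition of this cube. Letting $\delta\downarrow0$ gives $\E(V_N-V)^+\le C\psi(\eps)$. The last assertion of the theorem follows from the triangle inequality.
\end{proof}

\subsection{Proof of Corollary \ref{c:dense}}

\begin{proof}[Proof of Corollary \ref{c:dense}]
Apply Theorem \ref{t:upper} to $W_N$, with $p=3$, $K=1$ and $d=N$. It remains to compare the two mean-field problems. Fix $\bpi$, let $\mu'_t$ be its flow under $W_N$, and put $h_t=W_N\mu'_t$. Then $\tilde\mu_t=\mu'_t$, and $J(\bpi;h)$ is the value of $\bpi$ under $W_N$. The defect with respect to $W$ satisfies
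\[
\|\chi_t\|_1\le\sum_s\|(W-W_N)\mu'_t(\cdot)(s)\|_1\le2|\Sc|\,\|W-W_N\|_\square .
\]
By Lemma \ref{l:stab}, the two values of $\bpi$ differ by at most $C\psi(\|W-W_N\|_\square)$, uniformly in $\bpi$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

Write $L=L_P$. Each model below has a susceptible state $\sS$ and an absorbing infected state $\sI$. An agent in $\sS$ moves to $\sI$ with probability $\min\{1,Lm(\sI)\}$, and otherwise stays. The reward is $\mathbf 1_{\{s=\sI\}}$. The other states serve to start an infection on the finite network that cannot start in GMFC.

Labels are stratified, and we identify a set of agents with the union of their label intervals. It suffices to bound $V_N$ from below in the stationary setting, since centralized control can only increase it.

Lemma \ref{l:amp} describes the growth of a small infection.

\begin{Lemma}\label{l:amp}
Let $Q$ be a set of at least $N/2$ agents with $\xi_{ij}=\lambda_0\in[\lambda/2,\lambda]$ for all $i,j\in Q$. Put $\Lambda_0=1+L\lambda_0|Q|/N$. Suppose that at some time all agents of $Q$ are in $\{\sS,\sI\}$, and at least $Nx>0$ of them are infected. Then the conditional expected fraction of infected agents $t$ steps later is at least $c\min\{1,\Lambda_0^tx\}$.
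\end{Lemma}

\begin{proof}[Proof of Lemma \ref{l:amp}]
By monotone coupling we may ignore infection from outside $Q$. Let $NX_t$ be the number of infected agents in $Q$ after $t$ steps, so that $X_0\ge\max\{x,1/N\}$. Given $X_t$, the increment $N(X_{t+1}-X_t)$ is binomial with parameters $|Q|-NX_t$ and $\min\{1,L\lambda_0X_t\}$. Since $\min\{1,y\}\ge y-y^2$,
\[
\Lambda_0X_t-CX_t^2\le\E[X_{t+1}|X_t]\le\Lambda_0X_t,\qquad \operatorname{Var}(X_{t+1}|X_t)\le CX_t/N .
\]
Thus $\E X_t\le\Lambda_0^tX_0$ and $\E X_{t+1}^2\le\Lambda_0^2\,\E X_t^2+C\Lambda_0^tX_0^2$. As $\Lambda_0\ge1+L\lambda/4$, this gives $\E X_t^2\le C\Lambda_0^{2t}X_0^2$. Summing the lower bound on the drift yields
\[
\E X_t\ge\Lambda_0^tX_0\,(1-C\Lambda_0^tX_0).
\]
This proves the claim while $\Lambda_0^tX_0\le1/(2C)$. For later times it follows because $X_t$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
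Each model has states $+$ and $-$. Put $z=m(+)-m(-)$, and note that $|z-z'|\le2\|m-m'\|_*$. A sum $S_n$ of $n$ independent signs has $\E S_n^4\le3n^2$. The Paley--Zygmund and H\"older inequalities therefore give
\begin{equation}\label{signs}
\Pr\big(|S_n|\ge\sqrt n/2\big)\ge3/16,\qquad \E|S_n|\ge\sqrt n/2 .
\end{equation}

\medskip\noindent\textbf{Case 1: $p\ge3$.}
Take $\Sc=\{+,-,\sS,\sI\}$, a single action, and $\mu$ uniform on $\{+,-\}$. From $\pm$ an agent moves to $\sI$ with probability $\min\{1,L|z|/2\}$, and otherwise to $\sS$. Assumption \ref{a:P} holds. In GMFC, $z=0$ at time $0$ for every graphon, so $V=0$.

Let $W\equiv\lambda$, $\xi_{ij}\equiv\lambda$, $\rho=\min\{1,1/\lambda\}$ and $N=\lceil d/\rho\rceil$. At time $0$ all agents see $z=\lambda S_N/N$. By \eqref{signs} and Chebyshev's inequality, with probability at least $1/8$ there are at least $c\sqrt N$ infected agents at time $1$, for large $d$. Lemma \ref{l:amp}, with $\Lambda_0=\Lambda$, gives $\E V_N\ge c\,\psi(d^{-1/2})$.

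\medskip\noindent\textbf{Case 2: $2\le p<3$.}
\emph{The model.} Take $\Sc=\{o,+,-,\oplus,\ominus,\odot,\sS,\sI\}$, $\Ac=\{+,-\}$ and $\mu=\delta_o$. Let
\[
g(z)=\min\big\{1,\tfrac L2(z-\lambda-1)^+\big\}.
\]
From $o$ an agent moves to the state named by her action. From $\pm$ she moves to $\oplus$ with probability $g(z)$, to $\ominus$ with probability $g(-z)$, and otherwise to $\odot$. From $\oplus$, $\ominus$ or $\odot$ she moves to $\sI$ with probability $\min\{1,Lm(\oplus),Lm(\ominus)\}$, and otherwise to $\sS$. The functions $g(z)$ and $g(-z)$ have disjoint supports, so Assumption \ref{a:P} holds.

\emph{The network.} Fix a small $\eta\in(0,1)$. For a large odd integer $n$, put
\[
M=4\Big(\lambda+2+\frac2L\Big)\sqrt n,\qquad N=\Big\lceil\frac{nM^p}\eta\Big\rceil,\qquad \rho=\frac1{2M},\qquad \lambda_0=\lambda-\sqrt\eta\,M^{1-p/2}.
\]
Call the first $n$ agents hubs, and let $Q$ be the remaining agents. Let $W$ equal $M$ between hubs and $Q$, $\lambda_0$ within $Q$, and $0$ among hubs. For a hub $i$ and $j\in Q$, let $\xi_{ij}=\xi_{ji}=M(1+\zeta_{ij})$. The other weights follow \eqref{C1}. Since $n/N\le\eta M^{-p}$,
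\[
\|W\|_\op\le\lambda_0+M\sqrt{n/N}\le\lambda,\qquad \|W\|_p\le\lambda+(2\eta)^{1/p}.
\]
For small $\eta$ we have $\|W\|_p\le K$ and $\lambda_0\ge\lambda/2$. Moreover $N\rho\asymp M^{p+1}$. Choose the least odd $n$ with $N\rho\ge d$. Then $M^{1-p}\asymp\eps$.

\emph{The mean-field value.} Consider any ensemble at time $1$. Labels in $Q$ see $|z|\le\lambda_0+Mn/N\le\lambda+1$, so they move to $\odot$. All hub labels see the same $z$. Hence at most one of $\oplus$ and $\ominus$ is occupied at time $2$. No infection occurs, and $V=0$.

\emph{The finite system.} Assign to hub $i$ the sign $y_i=(-1)^i$. Let $j\in Q$ play $x_j=\operatorname{sign}\sum_{i\le n}y_i\zeta_{ij}$ in state $o$, and fix the other choices arbitrarily. This is a stationary policy. At time $1$, hub $i$ sees
\[
z_i=\frac MN\sum_{j\in Q}(1+\zeta_{ij})x_j .
\]
The summands are independent, bounded by $2$ in absolute value, and have mean $y_i\E|S_n|/n$. By \eqref{signs}, $\E[y_iz_i]\ge M/(4\sqrt n)=\lambda+2+2/L$. By Hoeffding's inequality, outside an event of probability at most $ne^{-N/(8M^2)}+2Ne^{-cn}=o(1)$, the network has two properties:
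\begin{itemize}
\item every hub has $y_iz_i\ge\lambda+1+2/L$;
\item every agent of $Q$ is adjacent to at least $n/8$ hubs of each sign.
\end{itemize}
On such a network, hub $i$ moves to $\oplus$ or $\ominus$ according to $y_i$. At time $2$, every agent of $Q$ then sees $m(\oplus),m(\ominus)\ge Mn/(4N)\ge c\eps$. As $N\eps\to\infty$, with probability at least $1/2$ there are at least $cN\eps$ infected agents in $Q$ at time $3$. Lemma \ref{l:amp} gives
\[
\E V_N\ge c\sum_t\gamma^t\min\{1,\Lambda_0^t\eps\},\qquad \Lambda_0=1+L\lambda_0(1-n/N).
\]
If $p>2$, then $\Lambda-\Lambda_0=\mathcal O(M^{1-p/2})$. So $\Lambda_0^t\ge c\Lambda^t$ for $t\le\lceil\ln(1/\eps)/\ln\Lambda\rceil$, and by monotonicity in $t$ the sum is at least $c\psi(\eps)$. If $p=2$, then $\Lambda_0\to\Lambda-L\sqrt\eta$, which exceeds $\Lambda'$ for small $\eta$.

\medskip\noindent\textbf{Case 3: $1<p<2$.}
Use the model of Case 1, for which $V=0$. Let $\sigma=p-1$ and $\ell_j=\lceil\sigma^{-j}\rceil+B(j+B)$, where $B\ge4/(1-\sigma)$ is a large integer. Then
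\begin{equation}\label{layers}
\ell_j-\sigma\ell_{j+1}\ge B\big((1-\sigma)(j+B)-\sigma\big)-\sigma\ge j+B .
\end{equation}
Let $n=\lceil(4d/L)^2\rceil$, and let $T$ be the least index with $2^{(2-p)\ell_T}\ge n^p$. Put $N=n2^{\ell_T}$ and $\rho=L\sqrt n/(4N)$, so that $N\rho\ge d$. For large $d$ we have $\rho\le1$ and $T\ge1$. Minimality of $T$ and \eqref{layers} give $\sigma^{-T}\le\ell_T\le C\ln d$. In particular, $N\le d^C$.

Choose disjoint sets of agents $A_0,\dots,A_T,A_*$ with $|A_j|=N2^{-\ell_j}$ and $|A_*|=|A_T|=n$. Let $W$ equal $(2/L)2^{\ell_{j+1}}$ between $A_j$ and $A_{j+1}$ for $j<T$, equal $1/\rho$ between $A_T$ and $A_*$, and vanish elsewhere. Then $\rho W\le1$. By \eqref{layers},
\[
\|W\|_p^p\le2(2/L)^p\sum_{j<T}2^{\sigma\ell_{j+1}-\ell_j}+2(4/L)^pn^{p/2}2^{-(2-p)\ell_T}\le4(4/L)^p\big(2^{-B}+n^{-p/2}\big).
\]
This is at most $K^p$ for large $B$ and $d$. Draw the edges by \eqref{C2}.

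For $j<T$, the number of neighbors in $A_{j+1}$ of an agent of $A_j$ is binomial with mean $2N\rho/L$. By Chernoff's bound, with probability at least $1-Ne^{-d/(4L)}=1-o(1)$, all these numbers are at least $N\rho/L$. On such a network, once $A_{j+1}$ is fully infected, every agent of $A_j$ sees $m(\sI)\ge1/L$ and is infected one step later.

The agents of $A_*$ are adjacent exactly to those of $A_T$. At time $0$ they all see $z=4S_n/(L\sqrt n)$. By \eqref{signs}, with probability at least $3/16$ they are all infected at time $1$. Then $A_T$ sees $m(\sI)\ge4\sqrt n/L$ and is fully infected at time $2$. Hence $A_0$ is fully infected at time $T+2$, and
\[
\E V_N\ge c\,2^{-\ell_0}\gamma^{T+2}\ge c\,\sigma^{\nu T}\ge c\,(\ln d)^{-\nu}.\qedhere
\]
\end{proof}

\section{Example: Power-Law Graphs}\label{sec:example}

Let $W_*(\alpha,\beta)=(1-u)^2(\alpha\beta)^{-u}$ with $0<u<1$, and join agents with probability $\min\{1,\rho W_*(\alpha_i,\alpha_j)\}$. Theorem \ref{t:upper} applies to $W=\min\{W_*,1/\rho\}$ for every $p\in(1,1/u)$, with $d=N\rho$. For $u<1/2$ one may take $\lambda=(1-u)^2/(1-2u)$. For any model satisfying Assumptions \ref{a:P} and \ref{a:r}, the error $\E|V_N-V(W)|$ is
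\begin{itemize}
\item $\mathcal O(d^{-1/2})$, if $u<1/3$ and $\gamma\Lambda<1$;
\item $\mathcal O(d^{-k})$ for every $k<\frac{1-u}{1+u}$, if $1/3\le u<1/2$ and $\gamma\Lambda<1$;
\item $\mathcal O((\ln d)^{-k})$ for every $k<\ln\gamma/\ln(1/u-1)$, if $u>1/2$.
\end{itemize}
The degree $d$ may grow arbitrarily slowly with $N$. Applying Lemma \ref{l:stab} to $W_*$, with the field generated by $W$, also gives $|V(W_*)-V(W)|\le C\psi(\|W_*-W\|_q)$, which vanishes as $\rho\to0$. These are upper bounds. Theorem \ref{t:lower} concerns the worst case over the $L^p$ class and does not assert sharpness for this particular kernel.

\section{Conclusion}

We have determined how the accuracy of GMFC depends on the degree, the integrability of the graphon and the discount factor. The rate changes at the third and at the second moment, and regularity of the graphon or of the policies is not needed. Three questions remain open: the exact order for $p=2$ when $\gamma\Lambda\ge1$, the exact rates for individual power-law kernels, and the extension to the common noise and continuous state spaces of \cite{MeP}.

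\begin{thebibliography}{99}

\bibitem{AS} N. Alon and J. Spencer. \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.

\bibitem{BW} X. Bei and W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

\bibitem{BK} I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

\bibitem{BCCZ} C. Borgs, J. Chayes, H. Cohn and Y. Zhao. An $L^p$ theory of sparse graph convergence I: limits, sparse random graph models, and power law distributions. \emph{Trans. Amer. Math. Soc.} 372, 2019.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Choi} D. Choi. Co-clustering of nonsmooth graphons. \emph{Ann. Statist.} 45, 2017.

\bibitem{CL} F. Chung and L. Lu. The average distances in random graphs with given expected degrees. \emph{Proc. Natl. Acad. Sci. USA} 99, 2002.

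\bibitem{CK} K. Cui and H. Koeppl. Learning graphon mean field games and approximate Nash equilibria. \emph{ICLR}, 2022.

\bibitem{FCK1} C. Fabian, K. Cui and H. Koeppl. Learning sparse graphon mean field games. \emph{AISTATS}, 2023.

\bibitem{FCK2} C. Fabian, K. Cui and H. Koeppl. Learning mean field control on sparse graphs. arXiv:2501.17079, 2025.

\bibitem{FK} P. T. Fekete and D. Kunszenti-Kov\'acs. The cut norm and sampling lemmas for unbounded kernels. arXiv:2203.07581, 2022.

\bibitem{GGWX} H. Gu, X. Guo, X. Wei and R. Xu. Mean-field controls with Q-learning for cooperative MARL: convergence and complexity analysis. \emph{SIAM J. Math. Data Sci.} 3, 2021.

\bibitem{HWYZ} Y. Hu, X. Wei, J. Yan and H. Zhang. Graphon mean-field control for cooperative multi-agent reinforcement learning. arXiv:2209.04808, 2022.

\bibitem{KV} O. Klopp and N. Verzelen. Optimal graphon estimation in cut distance. \emph{Probab. Theory Related Fields} 174, 2019.

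\bibitem{L} L. Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem{Mau} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}, 2016.

\bibitem{MeP} S. Mekkaoui and H. Pham. Non-exchangeable mean field Markov decision processes with common noise: from Bellman equation to quantitative propagation of chaos. arXiv:2603.00009, 2026.

\bibitem{MAAU} W. U. Mondal, M. Agarwal, V. Aggarwal and S. V. Ukkusuri. On the approximation of cooperative heterogeneous multi-agent reinforcement learning (MARL) using mean field control (MFC). \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{MP} M. Motte and H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. arXiv:2207.12738, 2022.

\bibitem{RV} M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM} 54, 2007.

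\end{thebibliography}

\end{document}
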